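# A Simple Covariance Rule That Can Learn Exponentially Faster Than REINFORCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams (1992) reported that REINFORCE tends to work better when each unit compares its output with a running average of its past outputs, rather than with its true mean, and he left the reason open. We analyze this rule, unmodified, for teams of Gaussian units on noisy concave tasks. In a regime of small exploration it does not approximate gradient ascent. It amplifies the noise in the reinforcement into a search of its own, and the average reinforcement rises along a straight line until it is nearly optimal. The slope of the line is proportional to the noise variance and does not depend on the gradient. The search also confines itself to the floor of an unknown narrow valley, although no unit observes any other. In a valley of stiffness $K$, a team of $n$ units needs a number of trials polynomial in $n$ and $\ln K$. Every REINFORCE algorithm whose units share a rate, a baseline and a variance needs on the order of $K/n$ trials or more, however these are adapted.

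**Keywords.** Reinforcement learning, Gaussian units, covariance rule, multiplicative noise, mathematical analysis

## 1. Introduction

The defining property of a REINFORCE algorithm is that its expected update follows the gradient of expected reinforcement. Near the end of the paper that introduced these algorithms, Williams (1992, §8.4) describes a rule that lacks this property and had nevertheless performed better in simulations (see also Williams & Peng, 1991). It replaces the factor $y-\mu$, output minus mean, by $y-\bar y$, output minus recent average output. He notes that it works well for both Bernoulli and Gaussian units and that no principled basis for it is known. He also suspects a connection with linear regression, and asks whether algorithms of that kind have any identifiable strength (§8.5).

The natural explanation is that $\bar y$ estimates $\mu$, so that the rule is REINFORCE up to a small error. We show that this explanation can fail completely. The difference $\mu-\bar y$ can grow exponentially larger than the exploration noise, and it then accounts for essentially all of the learning.

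Theorem 1 determines the resulting learning curve on smooth concave tasks, including tasks confined to an arbitrarily narrow valley. Theorem 2 is a lower bound for REINFORCE on such tasks. Together they give an exponential separation between two rules that differ in one symbol. The results are asymptotic, and their limitations are listed in Section 6.3.

## 2. Teams of Gaussian units and the $y-\bar y$ rule

Consider $n$ Gaussian units facing a nonassociative task. On trial $t=0,1,\dots$ the team emits $y_t$ and receives reinforcement $r_t$, where

$$y_t=\mu_t+\sigma z_t,\qquad r_t=f(y_t)+\xi_t .$$

The vectors $z_t\in\mathbb R^n$ and the scalars $\xi_t$ are independent and standard normal. A REINFORCE algorithm with baseline $b_t$ has the form

$$\mu_{t+1}=\mu_t+\alpha(r_t-b_t)(y_t-\mu_t). \tag{1}$$

The *$y-\bar y$ rule* is

$$\mu_{t+1}=\mu_t+\alpha(r_t-\bar r_t)(y_t-\bar y_t), \tag{2}$$

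$$\bar r_{t+1}=\bar r_t+\gamma(r_t-\bar r_t),\qquad \bar y_{t+1}=\bar y_t+\gamma(y_t-\bar y_t). \tag{3}$$

The parameters $\alpha,\gamma,\sigma$ are constants. Each unit sees only its own output and the reinforcement.

The connection with regression is an identity. Let $\Gamma_t$ be the sample covariance of $r$ and $y$ under the weights that define the averages (3), the initial values counting as one observation. As in Welford (1962),

$$\Gamma_{t+1}=(1-\gamma)\big[\Gamma_t+\gamma(r_t-\bar r_t)(y_t-\bar y_t)\big],$$

and summing gives

$$\mu_t-\mu_0=\frac{\alpha}{1-\gamma}\Big(\sum_{j<t}\Gamma_j+\frac{\Gamma_t}{\gamma}\Big).$$

Thus each unit accumulates the numerator of the regression coefficient of reinforcement on its own output. This regression uses all of the variation in the output, including the variation caused by learning. REINFORCE uses only the part $\sigma z_t$.

## 3. Valley tasks

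We consider reinforcement functions of the form

$$f(y)=g(y)-\tfrac12\,y^{\mathrm T}Qy,$$

where $Q$ is positive semidefinite with kernel $V\ne\{0\}$. We call $V$ the *floor* of the valley and write $g^*=\max_V g$. Such a task asks the team to maximize $g$ while a stiff penalty enforces linear constraints that it does not know. The case $Q=0$, an ordinary concave task, is included.

Define

$$A=\sigma^2Q,\qquad s^2=1+\tfrac12\operatorname{tr}A^2,\qquad \ell_t=\bar r_t+\tfrac12\operatorname{tr}A .$$

For small $\sigma$ and $\mu\in V$, the variance of the reinforcement is essentially $s^2$. The *level* $\ell_t$ is the average reinforcement with the constant cost of exploration added back.

Fix an accuracy $\varepsilon>0$ and a number $M\ge\max(2,n,1/\varepsilon)$. We assume the following.

* **(C1)** The function $g$ is concave. On the ball $|y|\le5$ we have $0\le g\le1$ and $|\nabla g|\le1$, and $\nabla g$ is $M$-Lipschitz.
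* **(C2)** The nonzero eigenvalues of $A$ lie in $[3,M]$.
* **(C3)** Initially $\mu_0=\bar y_0=0$ and $\ell_0\le g(0)-\varepsilon$. Moreover, $g(y)\le\ell_0-\varepsilon$ for all $y\in V$ with $|y|\ge1$.

Condition (C2) makes $\sigma$ comparable to the width of the valley. Condition (C3) says that $\bar r$ starts slightly low and that the relevant part of the floor lies in the unit ball.

## 4. The learning curve of the $y-\bar y$ rule

Let $t^*$ be the first trial at which $\ell_t>g^*-\varepsilon$.

**Theorem 1.** There is an absolute constant $c$ with the following property. Assume (C1)–(C3), let $N\ge M^c$ be an integer with $(\ln N)^3\le\ln(1/\sigma)\le N$, and set

$$\alpha=N^{-10},\qquad\gamma=N^{-55},\qquad T=3/(\alpha\gamma).$$

Then, with probability at least $1-1/N$, the rule (2)–(3) satisfies both of the following.

(a) We have $t^*<T$, and for all $t\le t^*$,

$$\bar r_t-\bar r_0=\tfrac12\,\alpha\gamma s^2\,t\,\big(1+O(1/\ln N)\big)+O(1/N), \tag{4}$$

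with absolute implied constants.

(b) We have $f(\bar y_t)\ge g^*-2\varepsilon$ for all $t^*\le t\le T$, and $f(\mu_t)\ge g^*-2\varepsilon$ for some $t\le T$.

The function $g$ does not appear in (4), and the number of trials is polynomial in $M$ and $\ln(1/\sigma)$. The proof is in Appendix A. Informally, it rests on three observations.

First, the displacement $\mu-\bar y$ is multiplied on each trial by

$$m=1+\alpha(r-\bar r)-\gamma,$$

apart from an additive term of order $\alpha\sigma$. This multiplier is the same for all units. If the displacement neither explodes nor dies out, then $\ln m$ must average to zero. Since $\ln m\approx\alpha(r-\bar r)-\frac12\alpha^2(r-\bar r)^2$, the reinforcement must then exceed its own running average by $\alpha s^2/2$ on average. By (3), this gives the slope in (4).

Second, the displacement does not die out. It would begin to do so when $\ell$ came within a critical distance of $g(\bar y)$. At that distance, $\ln|\mu-\bar y|$ performs a nearly unbiased random walk, and the direction of $\mu-\bar y$ is redrawn whenever its length falls to about $\sigma$. The walk needs only polylogarithmic time to cross all scales between $\sigma$ and $1$. Once it grows large in an uphill direction it stays large. Because both averages use the same $\gamma$, it then pulls $g(\bar y)$ upward faster than $\ell$ rises.

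Third, the expected update contains the ordinary REINFORCE term. Along the floor this term is negligible. Across the valley it is strong enough to cancel the amplification, so only displacements along the floor grow.

## 5. The limits of gradient following

Let $V$ have dimension $k$, where $3\le k\le n-6$, and let $y^\parallel$ and $y^\perp$ denote projections on $V$ and $V^\perp$. Let $\chi(u)=u^2/36$ for $u\le6$, continued along its tangent for $u>6$. For $y^*\in V$ with $|y^*|=1/4$, consider

$$f(y)=1-\chi(|y^\parallel-y^*|)-\tfrac K2|y^\perp|^2 . \tag{5}$$

Here $f(0)=1-1/576$. Call $y$ *good* if $f(y)\ge1-1/2304$, that is, if it closes three quarters of the initial gap.

**Theorem 2.** (a) Run (1) on the task (5) from $\mu_0=0$. Let the scalars $\alpha_t$, $b_t$ and $\sigma_t>0$ be arbitrary functions of the earlier trials and of the task. Then, for every $T$,

$$Pr\{\mu_t\text{ is good for some }t\le T\}\le2^{2-k}+\tfrac15\sqrt{kT/K}.$$

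(b) Suppose a learner chooses $\mu_t$ freely, together with a standard deviation of at most $\sigma$ for each unit. It observes only $z_t$ and $r_t-E\{r_t\mid\text{past}\}$, and it names a point after $T$ trials. For at least one of the two targets $\pm y^*$, the probability that this point is good is at most $\frac12+\frac14\sigma\sqrt T$.

Part (a) covers every baseline, every schedule and every way of learning a shared variance. Part (b) covers arbitrary processing of REINFORCE gradient estimates formed with the mean baseline, including momentum and per-unit rates. When $\sigma^2=O(1/K)$, such methods need $\Omega(K)$ trials to succeed reliably. The proof is in Appendix B.

The task (5) satisfies (C1)–(C3) with $\varepsilon=1/5000$, $M=\max(n,5000)$, $\sigma^2=3/K$ and $\ell_0=f(0)-\varepsilon$. None of these choices depends on the orientation of $V$ or on $y^*$. Theorem 1 applies once $\ln K$ exceeds a constant multiple of $(\ln M)^3$, and it yields a good $\mu_t$ within $(n\ln K)^{O(1)}$ trials. In particular:

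**Corollary.** Take $K=2^n$ and $k=\lfloor n/2\rfloor$. The $y-\bar y$ rule reaches a good point in $n^{O(1)}$ trials with probability tending to $1$. Every algorithm covered by Theorem 2(a) has probability $2^{-\Omega(n)}$ of doing so within $2^{n/2}$ trials.

## 6. Related algorithms and other issues

### 6.1. Earlier analyses

Williams credits early experiments with the rule to Sutton, to Madsen, and to Williams and Peng (1991). Rules of the same form appear in neuroscience as covariance rules (Loewenstein & Seung, 2006) and as the exploratory Hebbian rule (Legenstein, Chase, Schwartz, & Maass, 2010). Alopex (Unnikrishnan & Venugopal, 1994) is a relative. The analyses of such rules known to us treat them as approximations to a gradient or mean-covariance flow. Replacing $\bar y$ by $\mu$ removes the effect studied here.

For REINFORCE itself, the baseline has been studied as a means of reducing variance (Weaver & Tao, 2001) and as an influence on premature commitment (Chung, Thomas, Machado, & Le Roux, 2021). Theorem 2 shows that no shared baseline can make up for the choice of eligibility.

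### 6.2. Other ways of following a valley

With noisy function values, guarantees for gradient-estimation methods depend polynomially on the smoothness constant (e.g., Akhavan, Pontil, & Tsybakov, 2020). With exact gradients, gaps between scales can be crossed at polylogarithmic cost by mixing step sizes (Kelner et al., 2022). Theorem 2(a) excludes this for REINFORCE with noisy reinforcement.

Methods that maintain a full covariance matrix are known to cope with poor conditioning (Hansen & Ostermeier, 2001; Lattimore & György, 2023), and we claim no improvement on their trial counts. What is new here is that a fixed rule obtains polylogarithmic dependence on $K$ with three stored numbers per unit and no communication between units.

Parts of the mechanism have precedents. Extrapolating a recent displacement is the pattern move of Hooke and Jeeves (1961). A steadily rising acceptance level is imposed by design in the method of Dueck (1993). Bursts caused by multiplicative noise are classical (Kesten, 1973; Platt, Spiegel, & Tresser, 1993), and adaptive controllers can drive themselves to the critical point at which such bursts occur (Patzelt & Pawelzik, 2011).

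### 6.3. What is not proved

The exponents in Theorem 1 were chosen for ease of proof and are far from practical values. The theorem therefore does not establish that this mechanism caused the advantage seen in the early simulations.

The valley must be straight, and the team must start on its floor. Performance is measured at $\mu$ or $\bar y$, so the exploration cost $\frac12\operatorname{tr}A$ is not charged. Theorem 2(a) assumes that the units share their parameters. Bernoulli units and associative tasks are not treated.

## 7. Conclusion

The $y-\bar y$ rule learns from the consequences of its own motion, which an unbiased gradient estimate ignores. Under noisy reinforcement this motion sustains itself, finds its own scale, and keeps to the directions in which it does little harm. On valley tasks the advantage over REINFORCE is exponential. Requiring the expected update to follow the gradient can thus be very costly, even among the simplest local rules.

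## Appendix A

This appendix proves Theorem 1.

### A.1. Conventions and notation

The letter $C$ denotes absolute constants. We write $\tilde O(q)$ for a quantity bounded by $q$ times a fixed polynomial in $M$ and $\ln N$. Taking $c$ large makes $N$ large and makes each such polynomial smaller than $N^{1/10}$.

A quantity is *negligible*, written $\nu$, if it is at most $\exp(-(\ln N)^2/C)$ in size. Fixed positive powers of $\sigma$ are negligible, and so are sums of $N^{O(1)}$ negligible terms. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All times considered are at most $2T$. The operator $E_t$ conditions on the trials before $t$.

We condition each of $\xi_t,z_t^\parallel,z_t^\perp$ to have norm at most $\sqrt n+\ln N$. This changes probabilities and low-order moments negligibly, and it preserves independence and rotational symmetry. By Azuma's inequality, a sum of martingale differences of size $\tilde O(1)$ with deterministic weights $w_j$ is w.o.p. $\tilde O((\sum w_j^2)^{1/2})$.

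We use the constants

$$\Lambda=\ln(1/\sigma),\quad\eta=1/\ln N,\quad\theta=\alpha s^2,\quad\kappa=\alpha^2s^2,\quad\rho=N^{-4},\quad\lambda=N^{-12},\quad W=N^{40},$$

and the variables

$$a_t=\bar y_t^\parallel,\qquad v_t=\mu_t^\parallel-a_t,\qquad x_t=\mu_t^\perp/\sigma,\qquad\bar x_t=\bar y_t^\perp/\sigma .$$

With $\delta_t=r_t-\bar r_t$ and $m_t=1+\alpha\delta_t-\gamma$, the rule gives

$$v_{t+1}=m_tv_t+(m_t-1)\sigma z_t^\parallel,\qquad x_{t+1}=x_t+\alpha\delta_t(x_t-\bar x_t+z_t^\perp). \tag{6}$$

Let $\tau$ be the first time at which one of the following fails:

* **(S1)** $|x_t|\le\rho$, $|\bar x_t|\le\rho$ and $0\le\ell_t\le1.1$;
* **(S2)** $|v_t|\le3$;
* **(S3)** $\min(\ell_t,g(a_t))\ge\ell_0-\varepsilon/2$.

By (C1) and (C3), condition (S3) implies $|a_t|<1$ and $\ell_t\ge0$. Put

$$d_t=g(a_t+v_t)-\ell_t-\tfrac12x_t^{\mathrm T}Ax_t,\qquad\omega_t=\xi_t-\tfrac12(z_t^{\mathrm T}Az_t-\operatorname{tr}A).$$

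Before $\tau$ we have $|d_t|\le1.2$, $d_t=f(\mu_t)-\ell_t+\nu$, and

$$\delta_t=d_t+\omega_t-x_t^{\mathrm T}Az_t+\nu=\tilde O(1).$$

The variable $\omega_t$ is even in $z_t$, with mean $0$ and variance $s^2$. Hence, up to negligible terms,

$$E_t\delta_t=d_t,\qquad E_t\delta_t^2=s^2+d_t^2+|Ax_t|^2,\qquad E_t\{\delta_tz_t^\perp\}=-Ax_t. \tag{7}$$

Let $\beta=\frac12s^2+\frac14E\{\omega^2|z^\perp|^2\}$, and define

$$h_t=g(a_t)-\ell_t-\alpha\beta,\qquad H_t=g(a_t+v_t)-\ell_t-\alpha\beta,\qquad p_t=\nabla g(a_t)\cdot v_t.$$

By (C1), before $\tau$,

$$h_t+p_t-\tfrac M2|v_t|^2\le H_t\le h_t+p_t. \tag{8}$$

We call $a,\ell,g(a),h,\nabla g(a)$ the *slow variables*. Over any $2W$ trials before $\tau$, each changes by $\tilde O(\gamma W)\le\lambda/N^2$.

### A.2. The growth of the displacement

Define

$$L_t=\sum_{j<t}\ln m_j-\tfrac14|x_t|^2 .$$

The last term cancels the effect of fluctuations across the valley on the drift of $L$.

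**Fact 1.** If $t\le\tau$ and $|v|\ge\sigma^{3/4}$ on $[j,t)$, then

$$\frac{v_t}{|v_t|}=\frac{v_j}{|v_j|}+\nu,\qquad\ln\frac{|v_t|}{|v_j|}=L_t-L_j+O(\rho^2).$$

*Proof.* At each step, the additive term in the first equation of (6) has relative size at most $\sigma^{1/4}$. ∎

**Lemma 1.** Before $\tau$, the increment $\Delta L=L_{t+1}-L_t$ satisfies $|\Delta L|\le N^{-9}$ and

$$|E_t\Delta L-\alpha H_t|\le\alpha N^{-3}(|H_t|+\alpha),\qquad\operatorname{Var}_t\Delta L=\kappa\,(1+O(1/N)).$$

*Proof.* We have $\Delta L=\alpha(d+\omega)+\tilde O(\alpha\rho)$, which gives the size and the variance. For the mean, use $\ln m=\alpha\delta-\frac12\alpha^2\delta^2+\tilde O(\alpha^3)$ together with (6) and (7):

$$E_t\ln m=\alpha d-\tfrac12\alpha^2s^2+\tilde O(\alpha^2(|d|+\rho)),$$

$$E_t\Delta|x|^2=2\alpha\big[d\,x\cdot(x-\bar x)-x^{\mathrm T}Ax\big]+\alpha^2E\{\omega^2|z^\perp|^2\}+\tilde O(\alpha^2(|d|+\rho)).$$

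Since $H=d+\frac12x^{\mathrm T}Ax-\alpha\beta$ and $\alpha\le\rho^2$, it follows that

$$E_t\Delta L=\alpha H+\tilde O(\alpha\rho^2|d|+\alpha^2\rho).$$

To finish, note that $|d|\le|H|+\tilde O(\rho^2)$ and $\rho^4\le\alpha\rho$. ∎

**Lemma 2.** W.o.p. the following hold for all $j<t\le\tau$.

1. If $H\ge-9\eta\theta$ on $[j,t)$, then $L_t-L_j\ge-11\eta\kappa(t-j)-\Lambda/100$.
2. If $H\le-3\eta\theta$ on $[j,t)$, then $L_t-L_j\le-\eta\kappa(t-j)+\Lambda/100$.
3. If $H\ge N^{-8}$ on $[j,t)$, then $L_t-L_j\ge-1/10$. If $H\le-N^{-8}$ on $[j,t)$, then $L_t-L_j\le1/10$.

*Proof.* Let $Z$ be the martingale part of $L$, stopped at $\tau$. For $0<q\le N$, Lemma 1 gives $E_te^{\pm q\Delta Z}\le e^{q^2\kappa}$. Therefore

$$Pr\{|Z_t-Z_j|>q\kappa(t-j)+b\}\le2e^{-qb}.$$

Take $(q,b)=(\eta,\Lambda/100)$ for parts 1 and 2, and $(q,b)=(N,1/10)$ for part 3. Both failure probabilities are negligible. Adding the drift from Lemma 1 proves the claims. ∎

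**Lemma 3.** W.o.p., if $\tau\le T$, then (S3) fails at $\tau$.

*Proof.* Let $R=\max_{t\le\tau}|x_t|$. By Azuma's inequality applied to (3), for $t\le\tau$,

$$|\bar x_t|\le R+\tilde O(\sqrt\gamma),\qquad\ell_t\le1+\tilde O(\sqrt\gamma).$$

By (6) and (7),

$$x_{t+1}=(I-\alpha A)x_t+\alpha d_t(x_t-\bar x_t)+\alpha\zeta_t+\nu,$$

where the $\zeta_t=\tilde O(1)$ are martingale differences. On $V^\perp$ the matrix $I-\alpha A$ has norm at most $1-3\alpha$. Unrolling the recursion gives

$$R\le\tfrac{1.2}{3}\cdot2R+\tilde O(\sqrt\alpha).$$

Thus $R=\tilde O(\sqrt\alpha)<\rho/2$, and (S1) holds at $\tau$ if (S3) does.

If $|v_t|\ge2$ before $\tau$, then $|a_t+v_t|\ge1$, so $H_t\le-\varepsilon/2$ by (C3) and (S3). Fact 1 and Lemma 2(3) then prevent $|v|$ from growing from $2$ to $3$. ∎

### A.3. Behavior near zero displacement

Let $S<\tau$ be a stopping time with $|v_S|\le2\sqrt\sigma$. The *blind process* continues the rule from time $S$ with $g$ replaced by the constant $g(a_S)$. It is stopped when (S1) fails.

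While $|v|\le2\sqrt\sigma$, the difference $g(y_t)-g(a_S)$ is negligible, and a negligible shift of $\xi_t$ changes its law negligibly in total variation. The actual and blind processes can therefore be coupled so that w.o.p. they agree until $\tau$ or until $|v|$ exceeds $2\sqrt\sigma$.

Given the state at $S$, the variables $\delta,m,x,\bar x,\ell,L$ of the blind process depend only on the sequence $(\xi,z^\perp)$. Lemma 1 holds for it with $H_t=g(a_S)-\ell_t-\alpha\beta$. Writing $\Pi_{j,t}=\prod_{j\le i<t}m_i$, we have

$$v_t=\Pi_{S,t}v_S+\tilde v_t,\qquad\tilde v_t=\sigma\sum_{S\le i<t}(m_i-1)\Pi_{i+1,t}\,z_i^\parallel. \tag{9}$$

**Fact 2.** In the blind process, condition on $(\xi,z^\perp)$. The law of the path $\tilde v$ is invariant under orthogonal maps of $V$. If $L_t-L_j\ge2\Lambda$ for some $S\le j<t$, then the probability that $\min(|v_t|,|\tilde v_t|)\le2\sqrt\sigma$ is negligible.

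*Proof.* The invariance follows from (9). Consider the steps from $j$ until $\Pi_{j,\cdot}$ first reaches $e$. One of them, say $i$, has $m_i\ge1+1/(2T)$ and $\Pi_{j,i+1}\le e^2$. The coefficient of $z_i^\parallel$ in (9) is then at least

$$\sigma\cdot\frac1{2T}\cdot e^{-3}\sigma^{-2}\ge1 .$$

A coordinate of $z_i^\parallel$ has density at most $1$, so the probability in question is at most $8\sqrt\sigma$. ∎

We also need a gambler's-ruin estimate.

**Fact 3.** Let $X$ be adapted, with $X_0=0$ and $|\Delta X|\le1/N$. Let $0<b\le3N$, and let $\tau'$ be a stopping time. Suppose that before $\tau'$, while $-1<X<b$,

$$E_t\Delta X\ge-\kappa\,(N^{-1}+2e^{-X_t}),\qquad\operatorname{Var}_t\Delta X\ge0.9\kappa.$$

Then with probability at least $1/(CN)$, either $X$ reaches $b$ or $\tau'$ occurs, within $CN^3/\kappa$ steps and before $X$ falls to $-1$.

*Proof.* Define $\phi$ by $\phi(0)=0$ and $\phi'(u)=\exp(4u/N-8e^{-u})$. On $[-2,3N+1]$, the derivative $\phi'$ lies between two positive absolute constants, and $\phi''=4(N^{-1}+2e^{-u})\phi'$. Over one step $\phi''$ changes by a factor $1+O(1/N)$. Taylor's formula gives

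$$E_t\Delta\phi(X)\ge\phi'E_t\Delta X+\tfrac13\kappa\phi''\ge\kappa/(CN).$$

Stop at $\tau'$ or on leaving $(-1,b)$. Since $\phi\le CN$, the expected duration is at most $CN^2/\kappa$. Since also $\phi(-1)\le-1/C$, optional stopping shows that the process ends above $-1$ with probability at least $1/(CN)$. Markov's inequality applied to the duration completes the proof. ∎

### A.4. Results for a single window

A *window* is an interval $[j,j+W)$, where $j$ is a multiple of $W$ and $j+W\le\min(\tau,T)$. The next three lemmas hold w.o.p. for all windows. Sums run over the window. By (3) and (C1),

$$\ell_{j+W}-\ell_j=\gamma\sum\delta_t,\qquad g(a_{j+W})-g(a_j)=\gamma\sum p_t+\tilde O(\gamma^2W). \tag{10}$$

**Lemma 4.** If $h_j\ge-8\eta\theta$, then

$$\ell_{j+W}-\ell_j=\tfrac12\gamma\theta W(1+O(\eta))\qquad\text{and}\qquad\sum d_t^2\le N^{-7}W.$$

*Proof.* We first show that $L$ changes little. Say that a *flight* begins when $|v|\ge\sqrt\sigma$ and ends when $|v|<\sigma^{3/4}$. The remaining intervals are *rests*.

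By Fact 1, $L$ changes by at most $\Lambda$ during a flight or any part of one. On any subinterval $[i,t]$ on which $|v|\le2\sqrt\sigma$, and in particular on any rest,

$$-11\eta\kappa(t-i)-\Lambda/100\le L_t-L_i\le2\Lambda. \tag{11}$$

The lower bound follows from (8) and Lemma 2(1). The upper bound follows from Fact 2 with $S=i$, the coupling, and a union bound over $i$ and $t$.

Every completed flight ends with a descent from $\sqrt\sigma$ to $\sigma^{3/4}$. During it, (11) applies and $L$ falls by at least $\Lambda/4-1$. The descent therefore lasts at least $\Lambda/(50\eta\kappa)$ trials, so there are at most $50\eta\kappa W/\Lambda$ completed flights. Summing over flights and rests, and using $\Lambda\le\eta\kappa W$, we obtain

$$\sum\ln m_t=O(\eta\kappa W). \tag{12}$$

Next define

$$\Psi(v)=\int_0^1\frac{g(a_j+uv)-g(a_j)}{u}\,du .$$

On $|v|\le4$ its gradient is bounded by $1$ and is $M$-Lipschitz, and $v\cdot\nabla\Psi(v)=g(a_j+v)-g(a_j)$. Since $g(a_j+v_t)-\ell_j=d_t+\tilde O(\rho^2)$, equation (6) gives

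$$\Psi(v_{t+1})-\Psi(v_t)+(g(a_j)-\ell_j)\ln m_t=\alpha\delta_td_t+\tilde O(\alpha\rho^2).$$

Summing and using (12), we find $\sum\delta_td_t=\tilde O(\rho^2W)$. By (7) and Azuma's inequality,

$$\sum d_t^2=\tilde O(\rho^2W),\qquad\sum\delta_t^2=s^2W+\tilde O(\rho^2W).$$

Finally,

$$\alpha\sum\delta_t=\sum\ln m_t+\tfrac12\alpha^2\sum\delta_t^2+\tilde O(\alpha^3W)=\tfrac12\kappa W(1+O(\eta)),$$

and the lemma follows from (10). ∎

**Lemma 5.** If $h_j\le-4\eta\theta$, then $g(a_{j+W})-g(a_j)\ge-2\gamma\lambda W$.

*Proof.* Suppose $p_t<-\lambda$, so that $|v_t|>\lambda$. Let $i$ be the last time in $[j,t]$ with $|v_i|\le\sqrt\sigma$, or let $i=j$ if there is none. By Fact 1 and the bound on the slow variables, $p<0$ throughout $[i,t]$. Hence $H\le h\le-3\eta\theta$ there, and Lemma 2(2) gives

$$\ln(|v_t|/|v_i|)\le1+\Lambda/100-\eta\kappa(t-i).$$

This is impossible if $|v_i|\le\sqrt\sigma$. So $i=j$, and since $|v_j|\le3$ we get $t-j\le\Lambda/(\eta\kappa)\le N^{22}$. Thus $\sum p_t\ge-\lambda W-3N^{22}$, and (10) applies. ∎

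The next lemma is the main step. It shows that the displacement revives when it is about to die out.

**Lemma 6.** If $-\lambda\le h_j\le0$ and $\ell_j\le g^*-\varepsilon$, then $g(a_{j+W})-g(a_j)\ge0.9\,\gamma\theta W$.

*Proof.* For the next $2W$ trials, until $\tau$, we have $|h|\le2\lambda$. Also $g(a_j)\le g^*-\varepsilon/2$, and both $a_j$ and a maximizer of $g$ on $V$ lie in the unit ball. By concavity, the projection of $\nabla g(a_j)$ on $V$ has length at least $\varepsilon/4$. Call a unit vector $u\in V$ *uphill* if $\nabla g(a_j)\cdot u\ge3/N$. A uniformly random direction in $V$ is uphill with probability at least $1/3$.

Start an *attempt* at any time in the window at which $p_t<\theta$ and no attempt is in progress. An attempt has three stages, each with the time limits of Fact 3. It fails as soon as a stage fails. If $\tau$ occurs during an attempt, we count the attempt as a success.

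*Stage 1: reach $|v|<\sigma^{3/4}$.* Let $X$ be the decrease of $L$ since the attempt began. Until the goal is reached, Fact 1 gives $p\le1.1\,\theta e^{-X}+\lambda$. By (8) and Lemma 1,

$$E_t\Delta X\ge-\alpha(2\theta e^{-X}+4\lambda)\ge-\kappa(2e^{-X}+N^{-1}).$$

The goal is reached by the time $X\ge\Lambda$. By Fact 3, the stage succeeds with probability at least $1/(CN)$.

*Stage 2: acquire an uphill direction.* Let $S$ be the end of Stage 1, and pass to the blind process, in which $|H|\le3\lambda$. Apply Fact 3 to the decrease of $L$ with $b=3\Lambda$, and then to its increase with $b=2\Lambda$. With probability at least $1/(CN^2)$ we obtain a time $t_1$ such that

* $L\le L_S+1$ on $[S,t_1]$, and
* at $t_1$, either (S1) fails or $L$ has risen by $2\Lambda$ from an earlier value.

This event and the time $t_1$ depend only on $(\xi,z^\perp)$. Condition on that sequence, and let $t_2$ be the first time with $|\tilde v|\ge\sqrt\sigma$. On the event above, $|\Pi_{S,t}v_S|\le3\sigma^{3/4}$ up to $t_1$, so the coupling is valid up to $\min(t_1,t_2,\tau)$.

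If $t_2>t_1$, then by Fact 2, apart from an event of negligible probability, (S1) has failed and so $\tau$ has occurred. If $t_2\le t_1$, then by Fact 2 the direction of $\tilde v_{t_2}$ is uniform. The vector $v_{t_2}$ has the same direction up to a negligible error, and $|v_{t_2}|\ge\sqrt\sigma/2$. So the stage succeeds with probability at least $1/(CN^2)$.

*Stage 3: reach $|v|\ge N^{-4}$.* As long as $|v|\ge\sigma^{3/4}$, the direction is preserved by Fact 1, and $p\ge|v|/N$. By (8),

$$H\ge-2\lambda+|v|/(2N)\qquad\text{whenever }|v|\le N^{-2}. \tag{13}$$

Fact 3 therefore applies to the increase of $L$ with $b=\Lambda$. The stage succeeds with probability at least $1/(CN)$.

After Stage 3, inequality (13) gives $H\ge N^{-8}$ whenever $N^{-5}\le|v|\le N^{-2}$. By Fact 1 and Lemma 2(3), $|v|$ cannot fall from $N^{-4}$ to $N^{-5}$. Thus $p\ge N^{-6}>\theta$ for the rest of the window, unless $\tau$ occurs.

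Each attempt lasts at most $CN^3/\kappa\le CN^{23}$ trials and succeeds with conditional probability at least $1/(CN^4)$. So w.o.p. there are at most $N^5$ attempts, and $p_t\ge\theta$ on all but $CN^{28}$ trials of the window. On those trials $p_t\ge-3$. Since $\theta W\ge N^{30}$, the result follows from (10). ∎

### A.5. Proof of Theorem 1

Work on the event that Lemmas 2–6 hold, whose probability exceeds $1-1/N$. Define

$$\Phi_t=\ell_t+\min(0,\;h_t+6\eta\theta)=\min\big(\ell_t,\;g(a_t)-\alpha\beta+6\eta\theta\big).$$

Then $\Phi_0=\ell_0$ and $\Phi_t\le\min(\ell_t,g(a_t))$. For a window starting at $j$ there are three cases.

* If $h_j\ge-4\eta\theta$, then $\Phi=\ell$ throughout the window, and Lemma 4 applies.
* If $h_j\le-8\eta\theta$, then $\Phi$ equals $g(a)$ plus a constant throughout, and Lemma 5 applies.
* Otherwise both lemmas apply, and they control both terms of the minimum.

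In each case $\Phi$ falls by at most $2\gamma\lambda W$. Since $2\gamma\lambda T=6N^{-2}$, the bound on the slow variables gives

$$\Phi_t\ge\Phi_i-7N^{-2}\qquad\text{for all }i\le t\le\min(\tau,T). \tag{14}$$

Taking $i=0$ shows that (S3) holds at $\min(\tau,T)$. By Lemma 3, $\tau>T$.

We next claim that $h_j\ge-\lambda$ at the start of every window with $j<t^*$. This holds for $j=0$ by (C3). If $h_j>0$, then $h_{j+W}\ge-\lambda$ because $h$ is slow. If $-\lambda\le h_j\le0$, then Lemmas 4 and 6 give

$$h_{j+W}-h_j\ge\big(0.9-\tfrac12-O(\eta)\big)\gamma\theta W>0 .$$

The claim follows by induction.

Lemma 4 thus applies to every window that starts before $t^*$. Summing over windows gives (4). Since $\frac12\gamma\theta T\ge3/2$ while $g^*-\ell_0\le1$, it also gives $t^*<T$. This proves (a).

At time $t^*$ we have $h\ge-2\lambda$, so $\Phi_{t^*}=\ell_{t^*}>g^*-\varepsilon$. By (14), for $t^*\le t\le T$,

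$$f(\bar y_t)=g(a_t)-\tfrac12\bar x_t^{\mathrm T}A\bar x_t+\nu\ge g^*-2\varepsilon .$$

Finally, by Lemma 4 the window containing trial $t^*-1$ has a trial with $|d_t|\le N^{-3}$. There $f(\mu_t)=\ell_t+d_t+\nu\ge g^*-2\varepsilon$. This proves (b). ∎

## Appendix B

This appendix proves Theorem 2. Write $g(y)=1-\chi(|y^\parallel-y^*|)$, which is $\frac13$-Lipschitz. Every good point satisfies $|y^\parallel-y^*|\le1/8$.

We use the Hellinger affinity $\int\sqrt{dP\,dP'}$ and three of its standard properties.

* A density with location Fisher information $I$ has affinity at least $1-u^2I/8$ with its translate by $u$.
* Adding the same independent noise to both distributions does not decrease the affinity.
* Affinity at least $1-q$ implies total variation distance at most $\sqrt{2q}$.

*Proof of (a).* Given the past, $r_t=g(y_t)+\zeta$, where

$$\zeta=\xi_t-\tfrac K2|\mu_t^\perp+\sigma_tz_t^\perp|^2$$

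is independent of $z_t^\parallel$. One independent summand of $\zeta$ is $\xi_t$, which has Fisher information $1$. Since $\dim V^\perp\ge6$, five directions of $V^\perp$ orthogonal to $\mu_t^\perp$ supply another summand, distributed as $-\frac12K\sigma_t^2$ times a chi-square variable with five degrees of freedom. That chi-square variable has Fisher information $1/2$. We may therefore apply the affinity bound with

$$I=\min\big(1,\;2/(K\sigma_t^2)^2\big),\qquad\text{so that}\qquad\sigma_t^2I\le\sqrt2/K .$$

Define a comparison process as follows. On each trial, draw the pair $(r_t,z_t^\parallel)$ with $r_t=g(\mu_t)+\zeta$. Then draw $z_t^\perp$ from its conditional law given this pair under the true process, and update by (1). Since $E_t(g(y_t)-g(\mu_t))^2\le\sigma_t^2k/9$, the true and comparison laws of one trial have affinity at least

$$1-\frac{\sigma_t^2kI}{72}\ge1-\frac{k}{50K},$$

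whatever the past. By induction, the affinity over $T$ trials is at least $1-kT/(50K)$. The total variation distance is therefore at most $\frac15\sqrt{kT/K}$.

In the comparison process, $r_t$ is independent of $z_t^\parallel$ given the past. So the increment $\alpha_t(r_t-b_t)\sigma_tz_t^\parallel$ of $\mu_t^\parallel$ is spherically symmetric in $V$. The function $|u-y^*|^{2-k}$ is superharmonic on $V$, which makes $|\mu_t^\parallel-y^*|^{2-k}$ a nonnegative supermartingale. By the maximal inequality, the distance falls from $1/4$ to $1/8$ with probability at most $2^{2-k}$. Adding the total variation distance proves the claim. ∎

*Proof of (b).* Let $G$ be the difference between the functions $g$ for the two targets. It is $1$-Lipschitz. Given the observed past and $z_t$, the observed reinforcement is normal with variance $1$ under either target, and the two means differ by $G(y_t)-E_tG(y_t)$. By the Gaussian Poincaré inequality, this difference has mean square at most $\sigma^2$.

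The Kullback–Leibler divergence between the two laws of all observations is thus at most $T\sigma^2/2$. By Pinsker's inequality, their total variation distance is at most $\sigma\sqrt T/2$. No point is good for both targets, so the two success probabilities sum to at most $1+\sigma\sqrt T/2$. ∎

## References

Akhavan, A., Pontil, M., & Tsybakov, A.B. (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *Advances in Neural Information Processing Systems*, 33.

Chung, W., Thomas, V., Machado, M.C., & Le Roux, N. (2021). Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *Proceedings of the 38th International Conference on Machine Learning*.

Dueck, G. (1993). New optimization heuristics: The great deluge algorithm and the record-to-record travel. *Journal of Computational Physics*, 104, 86–92.

Hansen, N., & Ostermeier, A. (2001). Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 9, 159–195.

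Hooke, R., & Jeeves, T.A. (1961). "Direct search" solution of numerical and statistical problems. *Journal of the ACM*, 8, 212–229.

Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., & Yuan, H. (2022). Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *Proceedings of the 35th Conference on Learning Theory*.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131, 207–248.

Lattimore, T., & György, A. (2023). A second-order method for stochastic bandit convex optimisation. *Proceedings of the 36th Conference on Learning Theory*.

Legenstein, R., Chase, S.M., Schwartz, A.B., & Maass, W. (2010). A reward-modulated Hebbian learning rule can explain experimentally observed network reorganization in a brain control task. *Journal of Neuroscience*, 30, 8400–8410.

Loewenstein, Y., & Seung, H.S. (2006). Operant matching is a generic outcome of synaptic plasticity based on the covariance between reward and neural activity. *Proceedings of the National Academy of Sciences*, 103, 15224–15229.

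Patzelt, F., & Pawelzik, K. (2011). Criticality of adaptive control dynamics. *Physical Review Letters*, 107, 238103.

Platt, N., Spiegel, E.A., & Tresser, C. (1993). On-off intermittency: A mechanism for bursting. *Physical Review Letters*, 70, 279–282.

Unnikrishnan, K.P., & Venugopal, K.P. (1994). Alopex: A correlation-based learning algorithm for feedforward and recurrent neural networks. *Neural Computation*, 6, 469–490.

Weaver, L., & Tao, N. (2001). The optimal reward baseline for gradient-based reinforcement learning. *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*.

Welford, B.P. (1962). Note on a method for calculating corrected sums of squares and products. *Technometrics*, 4, 419–420.

Williams, R.J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 229–256.

Williams, R.J., & Peng, J. (1991). Function optimization using connectionist reinforcement learning algorithms. *Connection Science*, 3, 241–268.
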